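# Computational Complexity of Pivoting under Biased Random Signs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several pivoting methods are known to be fast on average when the sign restrictions of a problem are reversed by independent fair coins. We study what remains of this when each reversal has probability $p=(1-\mu)/2$.

For nondegenerate P-matrix linear complementarity problems of order $n$, the largest possible median number of steps of Van der Heyden's variable dimension algorithm is polynomial if and only if $\mu=O(\sqrt{\log n/n})$. Above this threshold it is $2^{\Theta(\mu^2n)}$, even for symmetric positive definite matrices. For fixed $p$ the exponential rate is at most the Shannon capacity $1-H(p)$, and this bound is attained up to $O(p)$ as $p\to0$. If $\mu\ge n^{-1/2+\alpha}$ for a fixed $\alpha>0$, any polynomial algorithm that succeeds for most signs yields a randomized polynomial algorithm for all P-matrix problems.

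For linear programming we prove a lower bound of $2^{\Omega(\mu^4n/\log n)}$ for the parametric simplex method on $n$ inequalities, and a reduction from the worst case when $\mu\ge n^{-1/4+\alpha}$.

KEYWORDS: Linear complementarity problem, linear programming, sign-invariant model, computational complexity.

ABBREVIATED TITLE: Pivoting under Biased Signs.

## 1. Introduction

Given an $n\times n$ matrix $M$, a vector $q\in\mathbb R^n$ and signs $\sigma\in\{\pm1\}^n$, consider the problem of finding $w,z\in\mathbb R^n$ with

$$w-Mz=q,\qquad w_iz_i=0,\qquad \sigma_iw_i\ge0,\qquad \sigma_iz_i\ge0\qquad(1\le i\le n).\tag1$$

When all signs are $+1$, this is the linear complementarity problem $LCP(q,M)$. In general it is $LCP(Dq,DMD)$ with $D=\operatorname{diag}(\sigma)$, which we call a *reorientation* of $LCP(q,M)$. If $M$ is a P-matrix (all principal minors positive), so is $DMD$, and every reorientation has exactly one solution [8].

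Murty [17] and Fathi [10] gave problems on which complementary pivoting takes exponentially many steps. Birge and Gana [6] did so for Van der Heyden's variable dimension algorithm (VDA) [22] and the Dantzig–Cottle method, and left average behavior open. Worst-case constructions continue to be strengthened; see Black and Xue [7].

The classical answer on average behavior fixes the data and chooses $\sigma$ uniformly. Haimovich [13] and Adler [1] obtained linear bounds for the parametric simplex method in this way. Todd [21], Adler and Megiddo [3], and Adler, Karp and Shamir [2] obtained quadratic bounds for complete algorithms, and Todd's bound covers the LCP. Spielman and Teng [20] regard this model as a forerunner of smoothed analysis, but point out that uniform signs are not a perturbation of the given problem.

In this paper the signs are independent, with

$$\Pr(\sigma_i=-1)=p\le\tfrac12,\qquad \mu=E\sigma_i=1-2p .$$

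The data may depend on $p$, but are fixed before the signs are drawn. Thus $p=0$ is the worst case and $p=1/2$ is the classical average case. The mean number of steps is uninformative in between: for the example of [6], the single outcome with no reversal contributes $(1-p)^n(2^n-1)$. We therefore study typical signs, and obtain the following results.

1. For nondegenerate P-matrix problems, the largest median step count of the VDA is polynomial exactly when $\mu^2n=O(\log n)$. For every fixed $p<1/2$ there are symmetric positive definite problems that need $2^{\Omega(n)}$ steps with probability $1-2^{-\Omega(n)}$ (Theorems 1 and 2).
2. For fixed $p$ the exponential rate is at most $1-H(p)$, where $H$ is the binary entropy. For small $p$ it can be as large as $1-H(p)-O(p)$ (Theorems 1 and 3).
3. At bias $n^{-1/2+\alpha}$, typical reorientations are as hard as the general P-matrix LCP under randomized polynomial reductions (Theorem 4). No polynomial algorithm is known for that problem; see [9] for recent work on a subclass.
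4. Linear programming has an analogous lower bound and reduction, at the larger bias $n^{-1/4+\alpha}$ (Theorems 5 and 6).

We know of no earlier superpolynomial lower bound for typical signs at a fixed $p>0$. Several ingredients are borrowed. Lemma 1 is Todd's counting argument. Planar folds appear in Ben-Tal and Nemirovski [5], and counting pieces by the growth of length is standard in dynamics [15]. Building a reliable element from unreliable ones goes back to Moore and Shannon [16]. Section 4 is analogous to the feedback codes of Horstein [14] and Schalkwijk [18]. Lemma 7 rests on Gardner's observation [11] that biased labels are easier to separate linearly.

## 2. An Upper Bound for the VDA

The *subproblem of order $k$* consists of the first $k$ equations and the first $k$ pairs $(w_i,z_i)$. We call $LCP(q,M)$ *nondegenerate* if, for each $k$, the right hand side of this subproblem is not a linear combination of fewer than $k$ of its columns. This property is unaffected by reorientation. For a P-matrix the algorithm takes the following form [6, 22].

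**VDA.**

Step 0: Put $(w,z)=(q,0)$ and $k=1$.

Step 1: If $k>n$, stop. If $w_k\ge0$, add one to $k$ and repeat this step. Otherwise let $z_k$ be the entering variable.

Step 2: Raise the entering variable until a basic variable among the first $k$ pairs reaches zero, and pivot. If that variable is $w_k$, add one to $k$ and go to Step 1. Otherwise let its complement enter, and repeat this step.

**Remarks.**

1. Call the pivots made with a given $k$ *stage $k$*. During this stage, the first $k-1$ pairs solve the subproblem of order $k-1$ with $z_k$ as a parameter. The stage is therefore a walk along a line through the complementary cones of that subproblem [6].
2. No basis is repeated. Each basis of stage $k$ other than the first and last contains both $w_k$ and $z_k$, neither member of one pair $j<k$, and one member of every other pair $i<k$.

Let $T(\sigma)$ be the number of pivots made on the reorientation (1).

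**Lemma 1** (after Todd [21]): For a nondegenerate P-matrix problem and $p=1/2$, we have $ET\le n^2$.

*Proof:* The subproblem of order $k$ has at most $(k-1)2^{k-2}$ bases of the kind described in Remark 2. In the variables of (1), the basic values of such a basis are nonzero and do not depend on $\sigma$. A visit to it in stage $k$ therefore determines $\sigma_i$ for all $i\le k$ with $i\neq j$, and has probability at most $2^{-(k-1)}$. Hence $ET\le\sum_{k=1}^n(1+(k-1)/2)\le n^2$. ■

**Theorem 1:** Consider nondegenerate P-matrix problems of order $n$.

(a) For every $t>0$, $\ \Pr(T\ge t)\le\big(n^2e^{\mu^2n}/t\big)^{1/2}$.

(b) For fixed $p$ and $\varepsilon>0$, $\ \Pr\big(T\ge2^{(1-H(p)+\varepsilon)n}\big)\to0$ as $n\to\infty$, uniformly in the data.

*Proof:* The density of $\sigma$ relative to the uniform distribution is $L=\prod_i(1+\mu\sigma_i)$. Under uniform signs, $EL^2=(1+\mu^2)^n$, and $\Pr(T\ge t)\le n^2/t$ by Lemma 1. The Cauchy–Schwarz inequality gives (a).

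For every $\Lambda>0$ we also have $\Pr(T\ge t)\le\Pr(L>\Lambda)+\Lambda n^2/t$. Under biased signs, $n^{-1}\log_2L\to1-H(p)$ in probability. Taking $\Lambda=2^{(1-H(p)+\varepsilon/2)n}$ gives (b). ■

## 3. Computational Complexity of the VDA for Every Bias

A *folding program* of length $N$ has an input $t\in(0,1)$. For $i=1,\dots,N$ it forms a fixed affine function $x_i$ of $t,a_1,\dots,a_{i-1}$, and puts

$$a_i=\sigma_i|x_i|.$$

Let $\nu(\sigma)$ be the number of vectors in $\{\pm1\}^N$ that occur as $(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_N)$ as $t$ varies.

The parametric problem of Birge and Gana is of this type. With decreasing indices it reads $x_{i-1}=\sigma_i|x_i|-2^{i-1}$. If $\sigma_i=-1$, then $|x_j|\ge2^j$ for all $j<i$, so the first reversal ends the doubling of pieces. We need programs that recover from reversals. We first show how to turn any program into an LCP.

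**Lemma 2:** For every folding program of length $N$ and every $n>N$, there is a nondegenerate LCP of order $n$ with a symmetric positive definite matrix such that $T(\sigma)\ge\nu(\sigma_1,\dots,\sigma_N)$ whenever one of $\sigma_{N+1},\dots,\sigma_n$ is $+1$.

*Proof:* Take the equations

$$w_i=z_i+x_i\quad(i\le N),\qquad w_k=z_k-1\quad(k>N).\tag2$$

In $x_i$, substitute $t=z_{N+1}+\dots+z_n$ and, recursively, $a_j=2z_j+x_j=w_j+z_j$. The restrictions in (1) force $w_i+z_i=\sigma_i|x_i|$ for $i\le N$. The nonzero member of pair $i$ is $w_i$ if $\sigma_ix_i>0$, and $z_i$ if $\sigma_ix_i<0$. Different sign vectors thus give different strictly feasible complementary bases.

The matrix $U$ of (2) has unit diagonal. If $\pi(i)$ is the position of $i$ in the list $N+1,\dots,n,1,\dots,N$, then $u_{ij}=0$ for $\pi(j)>\pi(i)$. In particular $U$ is a P-matrix.

Fix $\sigma$, and let $k$ be the first index above $N$ with $\sigma_k=1$. Select one value of $t$ for each of the $\nu$ sign vectors. In stage $k$ the pairs strictly between $N$ and $k$ stay at $(w_j,z_j)=(-1,0)$, while $z_k=t$ moves from $0$ to $1$. By Remark 1, the path passes through the strictly feasible solutions belonging to the selected values. Along one edge of the path, the nonzero variables among the first $k-1$ pairs belong to a single complementary set. The selected points therefore lie on different edges, and $T\ge\nu$.

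This argument survives small changes in the data. Strictly feasible bases stay strictly feasible, and the final value of $z_k$ stays near $1$, because solutions of P-matrix problems depend continuously on the data [8]. Only finitely many $\sigma$ and $t$ are involved, so one neighborhood of the data serves for all.

Form $U_\varepsilon$ from $U$ by placing $\varepsilon^{2(\pi(i)-\pi(j))}u_{ij}$ in position $(j,i)$ whenever $\pi(j)<\pi(i)$. Put $E=\operatorname{diag}(\varepsilon^{\pi(i)})$. Then $M=EU_\varepsilon E^{-1}$ is symmetric, and as $\varepsilon\to0$ we have $U_\varepsilon\to U$ and $M\to I$. Choose $\varepsilon$ small, and perturb the right hand side $q$ to obtain nondegeneracy. The problem $LCP(Eq,M)$ is a positive rescaling of $LCP(q,U_\varepsilon)$, so it has the same pivots. ■

Our programs will be *planar*. They start from the vector $(t,1)$ and apply fixed invertible linear maps and folds $(x,y)\mapsto(s|x|,y)$. A fold uses an odd number of steps $i$, all with $x_i=x$, and returns a fixed positive multiple of $\sum a_i$. Its gain $s$ thus depends only on $\sigma$ and is never zero. For fixed $\sigma$, induction gives:

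(P) On the set of $t$ with a given sign vector, each intermediate vector equals $G(t,1)^T$ for an invertible matrix $G$ independent of $t$. Only finitely many $t$ make some $x_i$ vanish.

In this section each fold uses $m$ steps and has gain $s=(\mu m)^{-1}\sum\sigma_i$. The next lemma shows that $m=O(\mu^{-2})$ makes it accurate enough. Put $\psi(s)=|s|^{-1/2}e^{5|s-1|}$.

**Lemma 3:** There is an absolute constant $K_0$ such that $E\psi(s)\le2^{1/24}$ whenever $m$ is odd and $K=\mu^2m\ge K_0$.

*Proof:* We show that $E\psi(s)\to1$ as $K\to\infty$, uniformly in $\mu$. For $|j|\le\mu m/4$,

$$\Pr\Big(\sum\sigma_i=j\Big)\le m^{-1/2}(1-\mu^2)^{(m-|j|)/2}(1+\mu)^{|j|}\le m^{-1/2}e^{-K/8}.$$

Also $\sum_{0<|j|\le\mu m/4}(\mu m/|j|)^{1/2}\le2\mu m$. The event $|s|\le1/4$ therefore contributes at most $2e^{25/4}\sqrt K\,e^{-K/8}$, which tends to zero.

Outside this event, $\psi(s)^2\le4e^{10|s-1|}$. By Hoeffding's lemma the mean of the right hand side is at most $8e^{50/K}$, so this part is uniformly integrable. Since $s$ has mean $1$ and variance at most $1/K$, its contribution tends to $\psi(1)=1$. ■

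**Theorem 2:** There is an absolute constant $c>0$ with the following property. Whenever $\mu^2n\ge1/c$, some nondegenerate LCP of order $n$ with a symmetric positive definite matrix satisfies

$$\Pr\big(T\ge2^{c\mu^2n}\big)\ge1-2^{-c\mu^2n}.$$

*Proof:* Let $m$ be the least odd integer with $\mu^2m\ge K_0$, so that $m\le(K_0+2)/\mu^2$. Let $r=\lfloor n/(6m)\rfloor$. Start from $(t,1-t)$ and apply $r$ rounds, each with three new folds:

$$X=s_1|x|,\quad Y=s_2|y|,\quad Z=s_3|X-Y|,\qquad(x,y)\mapsto(Z,\;X+Y-Z).\tag3$$

The program has length at most $n/2$. On each linear piece, the determinant of (3) has absolute value $2|s_1s_2s_3|$.

If all three gains equal $1$, then (3) preserves the norm $\|(x,y)\|=|x|+|y|$ on the whole plane. In general, put $\delta=\max_i|s_i-1|$ and suppose $\|(x,y)\|=1$. Compared with the case of unit gains, $(X,Y)$ changes by at most $\delta$ in norm, and $Z$ changes by at most $2\delta+\delta^2$. The output therefore has norm at most $1+5\delta+2\delta^2\le e^{5\delta}$.

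For a curve $v(t)$, put $\rho(t)=|\det(v,\dot v)|/\|v\|^2$. Initially $\rho=1$. Each round multiplies $\rho$ by at least $2|s_1s_2s_3|e^{-10\delta}$. So for all but finitely many $t$, the final curve satisfies

$$\rho(t)\ge2^r\prod_{i=1}^{3r}\psi(s_i)^{-2}.$$

By Lemma 3 and Markov's inequality, $\prod\psi(s_i)\le2^{r/4}$ except with probability $2^{-r/8}$. When this holds, $\int_0^1\rho\,dt\ge2^{r/2}$.

On the set of $t$ with a given sign vector, (P) shows that $v$ moves along a line that misses the origin. The integral of $\rho$ over this set is twice the area of the sector swept by $v/\|v\|$. That sector lies in one half of the unit ball, and the ball has area $2$. Each sign vector therefore contributes at most $2$, and $\nu\ge2^{r/2-1}$.

Now apply Lemma 2. Its condition on the remaining signs fails with probability at most $2^{-n/2}$. With $c=1/(192(K_0+2))$ we have $r\ge16c\mu^2n\ge16$. Then $2^{r/2-1}\ge2^{r/16}$ and $2^{-r/8}+2^{-n/2}\le2^{-r/16}$, which proves the theorem. ■

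Theorems 1(a) and 2 together give the threshold.

**Corollary:** Let $\mu=\mu(n)$. The largest median of $T$ over nondegenerate P-matrix problems of order $n$ is polynomially bounded if and only if $\mu^2n=O(\log n)$. If $\mu^2n\ge\log n$, it is $2^{\Theta(\mu^2n)}$. The same holds within the class of symmetric positive definite matrices.

## 4. The Exponential Rate for Small p

To approach the rate $1-H(p)$, nearly every step must double the number of pieces. A reversal must also be repaired in about $\log_2(1/p)$ steps. A modified subtractive Euclidean algorithm does both.

Fix $k\ge5$. Put $\theta=\pi/(2k+1)$ and $\eta=2-2\cos\theta<1/10$, and define

$$R(x,y)=(x+\eta(y-x),\;y-x),\qquad S(x,y)=(y,x),$$
$$F(x,y)=(\min\{x,y\},\max\{x,y\}).$$

Step $i$ of the program replaces $y-x$ by $\sigma_i|y-x|$, keeps $x+y$ fixed, and then applies $R$. Let $v_i$ be the resulting vector, with $v_0=(t,1)$. Then $F(v_i)$ is obtained from $F(v_{i-1})$ by the map

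$$f=FR\quad\text{if }\sigma_i=1,\qquad\qquad g=FRS\quad\text{if }\sigma_i=-1.$$

We regard $f$ and $g$ as continuous maps on the rays of the half plane $x\le y$. Words in $f$ and $g$ are read in order of application.

Measure angles by the positive definite form $Q(x,y)=x^2-\eta xy+\eta y^2$. The map $R$ preserves $Q$, and has determinant $1$ and trace $2\cos\theta$. It is therefore a rotation through $\theta$, and it takes $(1,1)$ to $(1,0)$.

Identify the rays of the half plane with $[0,\pi]$ by their angle from $(1,1)$, and put $I_j=[(j-1)\theta,j\theta]$ for $1\le j\le2k+1$. The angle from $(1,0)$ to $(0,1)$ has cosine $-\sqrt\eta/2=-\sin(\theta/2)$, so it equals $(k+1)\theta$. The initial rays $(t,1)$, $0\le t\le1$, therefore fill the interval

$$J=[0,k\theta]=I_1\cup\dots\cup I_k.$$

The map $f$ translates $I_j$ onto $I_{j-1}$ for $j\ge2$, and maps $I_1$ homeomorphically onto $J$. In particular $f(J)=J$, and $f$ takes multiples of $\theta$ to multiples of $\theta$.

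For a word $\Phi$, let $\kappa(\Phi)$ be the largest integer such that all but finitely many points of $J$ have at least that many preimages in $J$. This quantity is supermultiplicative under concatenation. If $\Phi$ is the word of the first $i<N$ steps, then

$$\nu\ge\kappa(\Phi),\tag4$$

because by (P) the ray of $F(v_i)$ and the sign vector together determine $t$.

**Lemma 4:** Let $\lambda=2(1-2^{-k})$. Then $\kappa(f^\ell)\ge\lambda^\ell/2$ for all $\ell\ge0$. Moreover $f^{k+1}(g(J))\supseteq J$.

*Proof:* Since $f^j$ maps $I_j$ homeomorphically onto $J$,

$$\kappa(f^\ell)\ge\sum_{j=1}^{\min(k,\ell)}\kappa(f^{\ell-j}).$$

This gives $\kappa(f^\ell)\ge2^{\ell-1}$ for $\ell\le k$. The first claim follows by induction, because $\sum_{j=1}^k\lambda^{-j}\ge\sum_{j=1}^k2^{-j}/(1-2^{-k})=1$.

Next, $g(1,1)=(0,1)$, which has angle $k\theta$. The ray $g(0,1)=(-1,1-\eta)$ lies beyond $R^{-1}(0,1)=(-\eta,1-\eta)$, which has angle $(k+1)\theta$. Hence $g(J)\supseteq I_{k+1}$, and the second claim follows. ■

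Lemma 4 handles isolated reversals. The next lemma handles clusters of any size.

**Lemma 5:** There is an integer $W=O(k\log k)$, with $W\ge k+2$, that has the following property. Suppose a word $\Phi$ begins with $g$, and each suffix containing $i$ letters $g$ has length at least $iW$. Then $\Phi(J)\supseteq J$.

*Proof:* At $(x,y)$, the map $S$ stretches angles by the factor $Q(x,y)/Q(y,x)$. This factor is at least $\eta/3$, since $Q$ lies between $\eta/2$ and $3/2$ on the Euclidean unit circle. The map $F$ folds an arc of length at most $\pi$ at most once. So for every interval $A$,

$$|g(A)|\ge\eta^2|A|/18.\tag5$$

Off $I_1$ the map $f$ preserves length. A ray of $I_1$ is taken by $R$ to a ray $(x,y)$ with $0\le y\le x$. There $Q(y,x)\le x^2$, and so

$$\frac{Q(x,y)}{Q(y,x)}\ge1+(1-\eta)\Big(1-\frac{y^2}{x^2}\Big).$$

This is always at least $1$, and is at least $3/2$ if $y/x\le2/3$. If $y/x>2/3$, then $(y,x)$ lies in $I_1$, and the corresponding ratio for $R(y,x)$ is at most $1/2$. Every orbit meets $I_1$ within $2k$ steps. Consequently $|(f^{2k+2})'|\ge3/2$ wherever this derivative exists.

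Call an interval *full* if it contains some $I_j$. The image of a full interval under $f$ is full, and its image under $f^{2k+1}$ contains $J$. We claim that

$$f^\ell(A)\text{ is full, or }\ |f^\ell(A)|\ge\tfrac12(3/2)^{\lfloor\ell/(2k+2)\rfloor}|A|.\tag6$$

The iterates are injective on $A$ until an image has a multiple of $\theta$ in its interior. The first time this happens, split $A$ at the corresponding point and keep the longer part. From then on, each image of this part has a multiple of $\theta$ as an endpoint and lies in a single $I_j$, until it becomes full. No further splitting is needed, and (6) follows.

Put $h(A)=0$ if $A$ is full, and $h(A)=\log_2(2\theta/|A|)>0$ otherwise. By (5), $h(g(A))\le h(A)+\log_2(36/\eta^2)$. With $W_0=(4k+4)\lceil2+\log_2(36/\eta^2)\rceil$, (6) now gives

$$h\big(f^\ell(g(A))\big)\le\max\Big\{0,\;h(A)+\frac{W_0-\ell}{4k+4}\Big\}.\tag7$$

Let $W=W_0+2k+2$. The last $2k+1$ letters of $\Phi$ are all $f$; remove them. In the remaining word, every suffix with $i\ge1$ letters $g$ has at least $iW_0$ letters $f$. Iterating (7) from $h(J)=0$ shows that this word maps $J$ onto a full interval. The removed letters then produce an interval containing $J$. ■

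**Theorem 3:** There is an absolute constant $C$ with the following property. For each fixed $p\in(0,1/32]$ there are nondegenerate LCPs of order $n$ with symmetric positive definite matrices such that

$$\Pr\big(T\ge2^{(1-H(p)-Cp)n}\big)\to1\qquad(n\to\infty).$$

*Proof:* Take $k=\lceil\log_2(1/p)\rceil$ and $N=n-\lceil\sqrt n\rceil$. Mark *repair periods* in the word of the first $N-1$ steps, as follows. A period starts at a letter $g$ that lies in no earlier period. It ends when its length first equals $W$ times the number of letters $g$ in it. Each proper prefix of a period has length at most $W$ times its number of letters $g$. A completed period therefore satisfies Lemma 5, and has $\kappa\ge1$.

Let $b$ be the total number of letters $g$, and let $b'$ be the number that are not first in their period. The periods with at least two letters $g$ have total length at most $2Wb'$. In a period with only one, the first $k+2$ letters already have $\kappa\ge1$ by Lemma 4.

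Discard the last period if it is unfinished. Outside the pieces just described, there remain at most $b+1$ runs of $f$, of total length at least $N-1-(k+2)b-2Wb'-W$. By (4) and Lemma 4,

$$\log_2\nu\ge\big(N-1-(k+2)b-2Wb'-W\big)\log_2\lambda-b-1.$$

In probability, $b=pN+o(N)$. Whether position $i$ lies in a period begun earlier depends only on $\sigma_1,\dots,\sigma_{i-1}$, and at most $Wb$ positions do so. The difference between $b'$ and $p$ times the number of these positions is a martingale with bounded increments. Hence $b'\le p^2WN+o(N)$ in probability.

Finally, $\log_2\lambda=1-O(p)$ and $p^2W^2=O(p)$. With probability tending to one,

$$N^{-1}\log_2\nu\ge1-p\log_2(1/p)-O(p)\ge1-H(p)-O(p).$$

Lemma 2 completes the proof. ■

## 5. Arbitrary Algorithms for P-Matrix Problems

The threshold near $n^{-1/2}$ matters for other algorithms as well. We show that a group of $m$ complementary pairs can imitate a single pair whose sign is the majority of their signs.

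**Lemma 6:** Let $M$ be an integer P-matrix of order $n$, let $q$ be an integer vector, and let $m\ge1$. In time polynomial in $m$ and the input length, one can construct a nondegenerate P-matrix LCP of order $nm$, indexed by pairs $(i,j)$, with the following property. If $\sum_j\sigma_{ij}>0$ for every $i$, the solution of its reorientation yields the solution of $LCP(q,M)$ in polynomial time.

*Proof:* Choose an integer $\Delta$ of polynomial length that bounds $\|q\|_\infty$, $1+\|M\|_\infty$, and both $|\det B|$ and $\|B^{-1}\|_\infty$ for every complementary basis $B$ of $(I,-M)$. Put $\gamma=4\Delta^5$. Introduce complementary pairs $(\omega_{ij},\zeta_{ij})$ and free variables $w,z,\xi$ satisfying

$$w=Mz+q,\qquad \xi_{i0}=-z_i,\qquad \xi_{im}=w_i,$$
$$\xi_{i,j-1}=\omega_{ij}-\gamma\zeta_{ij},\qquad \xi_{ij}=\gamma\omega_{ij}-\zeta_{ij}\qquad(1\le j\le m).\tag8$$

The solutions form an affine space of dimension $nm$.

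Suppose a solution of the homogeneous system has $\omega_{ij}\zeta_{ij}\le0$ for all $i,j$. By (8), $\xi_{i,j-1}$ and $\xi_{ij}$ have the same sign or are both zero. Thus $z_i(Mz)_i\le0$ for all $i$. A matrix is a P-matrix exactly when these inequalities force $z=0$ [8]. Hence all variables vanish.

In particular $\zeta$ parametrizes the affine space, and elimination gives $\omega=M'\zeta+q'$. By the same characterization, $M'$ is a P-matrix.

Now solve a reorientation of $LCP(q',M')$. By (8), $\xi_{ij}=\gamma\xi_{i,j-1}$ if $\sigma_{ij}\xi_{i,j-1}>0$, and $\xi_{ij}=\xi_{i,j-1}/\gamma$ otherwise. Writing $d_i=\sum_j\sigma_{ij}\ge1$, we obtain

$$w_i=-\gamma^{d_i}z_i\quad(z_i\le0),\qquad\qquad w_i=-\gamma^{-d_i}z_i\quad(z_i\ge0).$$

The positive parts $(w^+,z^+)$ are therefore complementary, and the negative parts satisfy $z^-\le w^+/\gamma$ and $w^-\le z^+/\gamma$.

Let $B$ be the complementary basis that contains $z_i$ exactly when $z_i>0$. It is feasible for $\hat q=q+w^--Mz^-$, and $\|\hat q-q\|_\infty\le\Delta^2\|\hat q\|_\infty/\gamma$. Hence $\|\hat q\|_\infty\le2\Delta$, and every entry of $B^{-1}q$ is at least $-2\Delta^4/\gamma=-1/(2\Delta)$. These entries are integer multiples of $1/\det B$, so they are nonnegative. Thus $B$ solves $LCP(q,M)$.

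Finally, add $(\varepsilon,\varepsilon^2,\dots,\varepsilon^{nm})$ to $q'$. By the usual determinant bounds, some $\varepsilon$ of polynomial length gives nondegeneracy and preserves the sign of every nonzero basic value. For every $\sigma$, the feasible complementary basis of the perturbed problem is then feasible for the unperturbed one. ■

In Theorems 4 and 6, $\mu(n)\le1$ is a rational bias computable in time polynomial in $n$. Success probabilities are taken over the signs and any coins of the algorithm.

**Theorem 4:** Fix $\alpha>0$ and let $\mu(n)\ge n^{-1/2+\alpha}$. Suppose that a polynomial time algorithm, for every nondegenerate rational P-matrix LCP, solves its random reorientation with probability at least $2/3$. Then every rational P-matrix LCP can be solved by a randomized algorithm in expected polynomial time.

*Proof:* Clear denominators and apply Lemma 6 with $m=\lceil(2n\ln6n)^{1/(2\alpha)}\rceil$. The bias $\mu=\mu(nm)$ satisfies $\mu^2m\ge m^{2\alpha}/n\ge2\ln6n$.

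Draw the signs and run the algorithm. By Hoeffding's inequality, some group has a nonpositive sum with probability at most $ne^{-\mu^2m/2}\le1/6$. We thus obtain the solution with probability at least $1/2$. It can be checked, and we repeat until we succeed. ■

For $\mu=O(\sqrt{\log n/n})$, by contrast, Theorem 1(a) shows that the VDA itself succeeds with probability $2/3$ in polynomial time.

## 6. Linear Programming

For a system of linear inequalities, reorientation reverses each inequality independently with probability $p$. Here we need a group of inequalities that behaves like one reliable inequality $s\ge0$. Repetition fails, since two opposite copies force $s=0$.

We use Theorem I of Amelunxen, Lotz, McCoy and Tropp [4]. For a closed convex cone $\mathcal C\subseteq\mathbb R^m$, let $\delta(\mathcal C)=m-E\operatorname{dist}(Z,\mathcal C)^2$, where $Z$ is a standard normal vector. Let $V$ be a uniformly random subspace of dimension $r$, let $0<\tau<1$, and put $a=\sqrt{8m\ln(4/\tau)}$. Then

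$$\Pr(\mathcal C\cap V\ne\{0\})\ \begin{cases}\le\tau&\text{if }\delta(\mathcal C)+r\le m-a,\\ \ge1-\tau&\text{if }\delta(\mathcal C)+r\ge m+a.\end{cases}\tag9$$

**Lemma 7:** There is an absolute constant $C_1$ with the following property. Let $0<\beta\le1/2$, $\ m\ge C_1\mu^{-4}\ln(1/\beta)$, and $r=\lfloor(\frac12-\frac{\mu^2}{16\pi})m\rfloor$. Let $G$ be an $m\times r$ standard normal matrix with rows $G_j$, independent of $\sigma$. With probability at least $1-\beta$, the system

$$\sigma_j(s+G_jy)\ge0\qquad(1\le j\le m)\tag{10}$$

has a strict solution with $s=1$, and has no solution with $s\le0$ other than $(s,y)=(0,0)$.

*Proof:* Put $\tau=\beta/3$. For large $C_1$, Hoeffding's inequality gives $\sum\sigma_j\ge\mu m/2$ except with probability $\tau$. Fix such a $\sigma$. The range $V$ of $DG$ is a uniformly random subspace of dimension $r$.

The nonnegative orthant has $\delta=m/2$. Consider the larger cone $\mathcal C=\{u-s\sigma:u\ge0,\ s\ge0\}$. The function $\phi(x)=E((Z_1+x)^-)^2$ has $\phi(0)=1/2$, $\phi'(0)=-\sqrt{2/\pi}$ and $\phi''\le2$. For every $s\ge0$, therefore,

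$$E\operatorname{dist}(Z,\mathcal C)^2\le\sum_j\phi(s\sigma_j)\le m\Big(\frac12-\frac{\mu s}{\sqrt{2\pi}}+s^2\Big).$$

Minimizing over $s$ gives $\delta(\mathcal C)\ge(\frac12+\frac{\mu^2}{8\pi})m$.

For large $C_1$ we have $\mu^2m/(16\pi)\ge a+1$. By (9), except with probability $2\tau$, the subspace $V$ meets $\mathcal C$ in a nonzero point and meets the orthant only at zero. So (10) has a solution with $s>0$, and no nonzero solution with $s=0$.

Almost surely, any $r+1$ of the rows $(1,G_j)$ are independent. The inequalities tight at a nonzero solution are then independent, and a small move makes them all strict. A solution with $s<0$ could be combined with this strict solution to give a strict solution with $s=0$, which is impossible. ■

Given a polyhedron $P=\{x:Ax\le b\}$, replace its $i$th inequality by the group

$$b_i-A_ix+G^{(i)}_jy^{(i)}\ge0\qquad(1\le j\le m_i),\tag{11}$$

with new variables $y^{(i)}$. Whenever the conclusion of Lemma 7 holds for every group, the reorientation of (11) projects *exactly* onto $P$. If $Ax\le b$ is strictly feasible and defines a bounded set, the same is then true of the reoriented system.

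**Theorem 5:** There is an absolute constant $c_1>0$ with the following property. Suppose $d=\lfloor c_1\mu^4n/\ln n\rfloor\ge2$. Then there are a system of $n$ inequalities and a parametric objective $u+tu'$, with data in general position, such that with probability at least $1-1/n$:

(a) the reoriented system defines a nonempty polytope;

(b) the parametric simplex method visits at least $2^{d-1}$ vertices as $t$ runs through $\mathbb R$.

*Proof:* Goldfarb [12] constructed a $d$-dimensional polytope $P$ with $2d$ facets whose projection onto a certain plane has $2^d$ vertices. The objectives in that plane fall into two half planes. So for a suitable family $u+tu'$, at least $2^{d-1}$ vertices of the polygon are uniquely optimal for some $t$. Select one such $t$ for each.

Form (11) with $n$ inequalities in total and $m_i\ge\lfloor n/(2d)\rfloor$. For small $c_1$, Lemma 7 applies with $\beta=n^{-2}$. By averaging, we can fix the matrices $G^{(i)}$ so that all groups succeed with probability at least $1-1/n$ over $\sigma$.

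For each such $\sigma$, the reoriented system is bounded and strictly feasible, and it projects onto the same polygon. Its solution set varies continuously under small changes in the data. The optimal points at the selected values of $t$ therefore continue to project near distinct vertices of the polygon. There are finitely many $\sigma$, so one small perturbation into general position serves for all. ■

**Theorem 6:** Fix $\alpha>0$ and let $\mu(n)\ge n^{-1/4+\alpha}$. Consider an algorithm whose number of arithmetic operations and comparisons is polynomial in the dimensions of its input. Suppose that for every system of linear inequalities, degenerate or not, it solves the random reorientation or correctly declares it infeasible with probability at least $2/3$. Then a randomized algorithm with a polynomial bound of the same kind solves every feasible system with probability at least $1/2$.

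*Proof:* Given $k$ inequalities, form (11) with all $m_i=m$. Since $\mu(km)^4m\ge m^{4\alpha}/k$, some $m$ polynomial in $k$ satisfies Lemma 7 with $\beta=1/(12k)$. Draw the matrices and signs, run the algorithm, and return $x$.

It remains to check that finite precision suffices. For given $\sigma$, the conclusion of Lemma 7 depends only on the signs of the maximal minors of the matrix with rows $(1,G_j)$ and $(1,0)$. Truncate the entries of $G$, one at a time, to $3m$ binary places. Each minor is affine in the entry being truncated. Its sign changes only if that entry lies within $2^{-3m}$ of a number determined by the other entries. So some sign changes with probability at most $m^22^{m+1}2^{-3m}$ per group.

The truncated entries and the signs can be sampled in polynomial time with exponentially small error in total variation. For large enough $m$, still polynomial in $k$, these errors total at most $1/12$. The success probability is at least $2/3-1/12-1/12=1/2$. ■

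The conclusion of Theorem 6 is a randomized solution of Smale's ninth problem [19].

## 7. Conclusion

The polynomial average behavior of the VDA on nondegenerate P-matrix problems persists, for typical signs, up to a bias of order $\sqrt{\log n/n}$ and no further. Reversing each sign with probability $0.49$ still leaves positive definite problems that almost always take exponentially many steps. At that probability, a polynomial guarantee for any algorithm on all nondegenerate P-matrix data would give a randomized polynomial algorithm for the worst case. For linear inequalities, a guarantee on all data that is polynomial in the dimensions alone would have the corresponding consequence.

Two gaps remain. We have determined the exponential rate of the VDA up to a constant factor for every $p<1/2$, and up to $O(p)$ for small $p$. We have not shown that it equals $1-H(p)$. For linear programming, our results do not cover biases between about $n^{-1/2}$ and $n^{-1/4}$.

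## References

[1] I. Adler, "The expected number of pivots needed to solve parametric linear programs and the efficiency of the self-dual simplex method", Technical report, University of California (Berkeley, 1983).

[2] I. Adler, R. M. Karp and R. Shamir, "A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps", Journal of Complexity 3 (1987) 372–387.

[3] I. Adler and N. Megiddo, "A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension", Journal of the ACM 32 (1985) 871–895.

[4] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data", Information and Inference 3 (2014) 224–294.

[5] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone", Mathematics of Operations Research 26 (2001) 193–205.

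[6] J. R. Birge and A. Gana, "Computational complexity of Van der Heyden's variable dimension algorithm and Dantzig-Cottle's principal pivoting method for solving LCP's", Technical Report 82-2, The University of Michigan (Ann Arbor, 1982).

[7] A. E. Black and L. Xue, "Any proof of polynomial Hirsch must be completely incoherent", arXiv:2607.11628 (2026).

[8] R. W. Cottle, J.-S. Pang and R. E. Stone, The Linear Complementarity Problem (Academic Press, 1992).

[9] M. E.-Nagy and L. A. Végh, "Handicap reduction for linear complementarity problems", arXiv:2605.10701 (2026).

[10] Y. Fathi, "Computational complexity of LCPs associated with positive definite symmetric matrices", Mathematical Programming 17 (1979) 335–344.

[11] E. Gardner, "The space of interactions in neural network models", Journal of Physics A 21 (1988) 257–270.

[12] D. Goldfarb, "Worst case complexity of the shadow vertex simplex algorithm", Technical report, Columbia University (New York, 1983).

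[13] M. Haimovich, "The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs", Technical report, Columbia University (New York, 1983).

[14] M. Horstein, "Sequential transmission using noiseless feedback", IEEE Transactions on Information Theory 9 (1963) 136–143.

[15] M. Misiurewicz and W. Szlenk, "Entropy of piecewise monotone mappings", Studia Mathematica 67 (1980) 45–63.

[16] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays", Journal of the Franklin Institute 262 (1956) 191–208, 281–297.

[17] K. G. Murty, "Computational complexity of complementary pivot methods", Mathematical Programming Study 7 (1978) 61–73.

[18] J. P. M. Schalkwijk, "A class of simple and optimal strategies for block coding on the binary symmetric channel with noiseless feedback", IEEE Transactions on Information Theory 17 (1971) 283–287.

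[19] S. Smale, "Mathematical problems for the next century", The Mathematical Intelligencer 20 (1998) 7–15.

[20] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", Journal of the ACM 51 (2004) 385–463.

[21] M. J. Todd, "Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems", Mathematical Programming 35 (1986) 173–192.

[22] L. Van der Heyden, "A variable dimension algorithm for the linear complementarity problem", Mathematical Programming 19 (1980) 328–346.
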